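# ON A DISTRIBUTION-FREE RISK BOUND FOR SHRINKAGE R-ESTIMATORS OF MULTIVARIATE LOCATION

Claude

*Autonomous unpublished manuscript*

**Summary.** A James–Stein type R-estimator of location is constructed in $p\ge3$ dimensions, for monotone scores growing no faster than $(1-u)^{-\delta}$, $\delta<\frac12$. Given $0<\gamma<(1-2\delta)/9$, its quadratic risk for $n\ge n_0$ is at most $1+\exp(-n^\gamma)$ times that of the classical R-estimator, at every location and for every diagonally symmetric distribution with continuous marginals. The threshold $n_0$ does not depend on the distribution, and no density, moment or nondegeneracy condition is needed. At each distribution satisfying regularity conditions weaker than those of Sen and Saleh, the same estimator has a James–Stein type limiting risk under local alternatives and, for all large $n$, strictly smaller exact risk at every location.

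*AMS Subject Classification:* 62C15, 62G05, 62G35.

*Key Words & Phrases:* Distribution-free bound, James–Stein rule, preliminary test, R-estimators, sign inversions, uniform dominance.

## 1. Introduction

Since Stein (1956) and James and Stein (1961), it has been known that shrinkage improves the usual estimator of a normal mean in three or more dimensions. Brown (1966) extended the phenomenon to general location families with a known error law, and Fathi, Goldstein, Reinert and Saumard (2022) treat non-normal errors under structural conditions. Rank methods are meant for an error law about which almost nothing is known. We ask whether shrinkage can be made safe in that generality.

Let $X_i=\theta+Y_i$, $1\le i\le n$, where $\theta\in\mathbb R^p$, $p\ge3$, and the $Y_i$ are independent with distribution function $F$. Let $\mathcal F$ be the class of all $F$ that have continuous marginals $F_1,\dots,F_p$ and are diagonally symmetric, so that $Y_i$ and $-Y_i$ have the same law. For a given positive definite $Q$, the risk of an estimator $\theta^*$ is
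$$R_n(\theta^*;F,\theta)=nE(\theta^*-\theta)'Q(\theta^*-\theta).\tag{1.1}$$

Sen and Saleh (Mimeo Series No. 1437; see also their 1985 paper) introduced a shrinkage version $\hat\theta^S$ of the coordinatewise R-estimator $\hat\theta$, with a truncation constant $\varepsilon$. For smooth scores and a fixed smooth $F$, their main result is
$$\lim_{\varepsilon\downarrow0}\lim_{n\to\infty}R_n(\hat\theta^S;F,n^{-1/2}\lambda)\le\lim_{n\to\infty}R_n(\hat\theta;F,n^{-1/2}\lambda),\qquad\lambda\in\mathbb R^p.\tag{1.2}$$
For later developments see Saleh (2006) and Jurečková and Sen (2006). Hansen (2016) obtains local asymptotic dominance in parametric models. Closest in aim to the present study, Cheng, Liao and Shi (2019) prove uniform asymptotic dominance for averaging GMM estimators, for truncated risk and over a class of models subject to regularity conditions.

Our object is a comparison of the untruncated risks that is uniform in $\theta$ and over the whole of $\mathcal F$. This class contains laws under which $\hat\theta$ is not asymptotically normal, and laws under which its risk is governed by very rare samples. We show that the Stein gain at regular $F$ can be had at a worst-case relative cost smaller than every power of $1/n$. We know of no earlier bound of this kind. Neither $\hat\theta^S$ nor the natural Wald-type rule has this property.

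The estimator is defined in Section 2. Section 3 states the results and sets up the conditional model in which they are proved. The proofs occupy Section 4, and Section 5 contains the two counterexamples just mentioned and some comments.

## 2. The proposed estimator

For $1\le j\le p$, let $\phi_j^+$ be nondecreasing on $(0,1)$, not identically zero, and such that
$$0\le\phi_j^+(u)\le K_0(1-u)^{-\delta},\qquad 0\le\delta<\tfrac12.\tag{2.1}$$
No smoothness is assumed; sign, Wilcoxon and normal scores are included. Let $a_{nj}(k)$ be either $\phi_j^+(k/(n+1))$ or $E\phi_j^+(U_{(k)})$, where $U_{(k)}$ is the $k$th of $n$ uniform order statistics. In both cases
$$a_{nj}(k)\le K_1\{n/(n+1-k)\}^\delta,\qquad a_{nj}(\lfloor nu\rfloor+1)\to\phi_j^+(u)\tag{2.2}$$
at continuity points $u$, and hence also in $L^2(0,1)$. Put $\|a_{nj}\|^2=\sum_ka_{nj}^2(k)$ and $\rho=\max_ja_{nj}(n)/\|a_{nj}\|$. Then $n^{-1/2}\le\rho=O(n^{\delta-1/2})$. We always take $n$ so large that $\rho<1/12$.

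Let $R_{ij}^+(b)$ be the rank of $|X_{ij}-b|$ within the $j$th coordinate, and set
$$\alpha_{ij}(b)=\operatorname{sgn}(X_{ij}-b)\,\frac{a_{nj}(R^+_{ij}(b))}{\|a_{nj}\|},\qquad S_j(b)=\sum_{i=1}^n\alpha_{ij}(b).\tag{2.3}$$
At a Walsh average $b=(X_{kj}+X_{lj})/2$, $k\le l$, we use the mean of the one-sided limits. The classical R-estimator has coordinates
$$\hat\theta_j=\tfrac12\big(\sup\{b:S_j(b)>0\}+\inf\{b:S_j(b)<0\}\big).$$
As in Lehmann (1963) and Sen (1966), its standard error is estimated from a rank confidence interval:
$$q_j^-=\sup\{b:S_j(b)>1\},\quad q_j^+=\inf\{b:S_j(b)<-1\},\quad\hat\sigma_j=\tfrac12(q_j^+-q_j^-).$$
Let $\hat A$ be the $n\times p$ matrix $(\alpha_{ij}(\hat\theta_j))$, and let $\hat D=\operatorname{Diag}(\hat\sigma_j)$. With $ch_p$ denoting the smallest characteristic root, put
$$\hat M=\hat A'\hat A,\quad\kappa=\{ch_p(\hat M)\}^{1/2},\quad\hat\Sigma=\hat D\hat M\hat D,\quad\hat d=ch_p(Q\hat\Sigma).\tag{2.4}$$
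Note that $\hat M_{jj}\le1$, so $\kappa\le1$.

We use a preliminary test, but its subject is the regularity of the sample and not the value of $\theta$. For $\sigma>0$ and $b<b'$, write $V=S_j(b)-S_j(b')$ and $x=(b'-b)/\sigma$, and define
$$\Lambda_j(\sigma)=\sup_{b<b'}\left[\frac{|V-x|}{1+V+x}-\rho^{1/3}\big(|S_j(b)|+|S_j(b')|\big)\right]_+.\tag{2.5}$$
This measures the departure of $S_j$ from a line of slope $-1/\sigma$, with a tolerance that grows away from $\hat\theta_j$. Let $N_j(t)$ be the largest number of the $X_{ij}$, $1\le i\le n$, in a closed interval of length $t$.

Fix $\eta>0$ and $0<\gamma<(1-2\delta)/9$, put $L=n^\gamma\log n$, and let
$$B=\frac1{\log n}+\max_j\inf_{\sigma>0}\Big\{\Lambda_j(\sigma)+\sqrt{\rho N_j(\sigma/n)}\Big\},\qquad T=\frac B{\eta\kappa},\tag{2.6}$$
$$\chi=\exp\{-L(T-1)_+\}\,I(T\le2).\tag{2.7}$$
Here $T=\infty$ if $\kappa=0$. The infimum may be taken over rational $\sigma$, so $\chi$ is measurable. For fixed $0<c<2(p-2)$ and $\varepsilon>0$, the proposed estimator is
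$$\tilde\theta=\hat\theta-\chi\,\frac{c\,\hat d}{\max(\varepsilon,\ \hat\theta'\hat\Sigma^{-1}\hat\theta)}\,Q^{-1}\hat\Sigma^{-1}\hat\theta,\tag{2.8}$$
with $\tilde\theta=\hat\theta$ when $\chi=0$.

The matrix form of the correction is that of Berger, Bock, Brown, Casella and Gleser (1977), as used by Sen and Saleh. The new ingredient is $\chi$. The idea of checking stability on the sample before acting has an analogue in the propose-test-release method of Dwork and Lei (2009).

## 3. Preliminaries on uniform dominance

Define $\phi_j$ by $\phi_j((1\pm u)/2)=\pm\phi_j^+(u)$ and $\phi_j(\frac12)=0$. Call $F\in\mathcal F$ *regular* if the following hold for every $j$.

1. $E|Y_{1j}|^a<\infty$ for some $a>0$.
2. $F_j$ has a continuous density $f_j\le K_2\{F_j(1-F_j)\}^{\delta'}$ for some $\delta'>\delta$.
3. $\xi_j=\int_0^1f_j(F_j^{-1}(u))\,d\phi_j(u)$ is positive, and the matrix $\nu$ with entries $\nu_{jk}=E\phi_j(F_j(Y_{1j}))\phi_k(F_k(Y_{1k}))$ is positive definite.

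For regular $F$, let $\Gamma=(\nu_{jk}/\xi_j\xi_k)$. The conditions under which (1.2) was obtained imply regularity. They require in addition absolutely continuous densities, two derivatives of the scores, and $\delta<\frac14$.

We have two objectives for the single estimator (2.8): it should lose almost nothing at any $F$, and it should gain at every regular $F$.

**Theorem 1.** *Let $p\ge3$, let (2.1) hold, and let $c,\varepsilon,\gamma$ be as in Section 2. There is $\eta_0=\eta_0(p,c,\varepsilon)>0$ such that, for each $0<\eta\le\eta_0$ and all $n\ge n_0$,*
$$R_n(\tilde\theta;F,\theta)\le\big(1+e^{-n^\gamma}\big)R_n(\hat\theta;F,\theta)\quad\text{for all }F\in\mathcal F,\ \theta\in\mathbb R^p.\tag{3.1}$$
*The number $n_0$ depends only on $p,c,\varepsilon,\gamma,\eta$ and the scores.*

**Theorem 2.** *In the setting of Theorem 1, let $F$ be regular.*

*(a) There is $n_1$, which may depend also on $F$ and $Q$, such that*
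$$R_n(\tilde\theta;F,\theta)<R_n(\hat\theta;F,\theta)<\infty\quad\text{for all }n\ge n_1,\ \theta\in\mathbb R^p.$$

*(b) The risk of $\hat\theta$ tends to $\operatorname{Tr}(Q\Gamma)$, and for every $\lambda\in\mathbb R^p$,*
$$R_n(\tilde\theta;F,n^{-1/2}\lambda)\to r_\varepsilon(\lambda)<\operatorname{Tr}(Q\Gamma).$$
*Here $r_\varepsilon(\lambda)$ is the quadratic risk, with matrix $Q$ and for $X\sim N_p(\lambda,\Gamma)$, of*
$$X-\frac{c\,ch_p(Q\Gamma)}{\max(\varepsilon,X'\Gamma^{-1}X)}\,Q^{-1}\Gamma^{-1}X.$$

By dominated convergence, $r_\varepsilon(\lambda)$ tends as $\varepsilon\downarrow0$ to the James–Stein risk on the left of (1.2). Thus the gain in (1.2) is retained, and strict improvement holds for every fixed $\varepsilon$.

**The conditional model.** Write $Y_i=s_iz_i$, where the $z_i$ are independent with law $F$ and the $s_i$ are independent fair signs, independent of the $z_i$. Let $P_z$ and $E_z$ refer to $s=(s_1,\dots,s_n)$ with $z$ fixed. For almost every $z$, the Walsh averages of the $Y_{ij}$ in each coordinate are distinct and nonzero for all $s$. We consider only such $z$.

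The error $e=\hat\theta-\theta$ and the statistics (2.4)–(2.7) depend only on the $Y_i$. From now on $\alpha_{ij}$, $S_j$ and $q_j^\pm$ are computed from the $Y_i$. Replacing $s$ by $-s$ changes the sign of $e$ and leaves (2.4)–(2.7) unchanged.

The $i$th row of $A_0=(\alpha_{ij}(0))$ is $s_i$ times a fixed vector. Hence $M_0=A_0'A_0$ does not depend on $s$, and it is the $P_z$-covariance matrix of $\mathbf S=(S_1(0),\dots,S_p(0))'$. Its diagonal entries are 1. Put $\kappa_0=\{ch_p(M_0)\}^{1/2}$.

**The rank process.** Fix a coordinate and drop $j$. With $a_n(0)=0$, put
$$w_l=\{a_n(l+1)-a_n(l)\}/\|a_n\|,\qquad\mu_{li}=\tfrac12(Y_{(i)}+Y_{(i+l)}).$$
We call $\mu_{li}$ a midpoint of lag $l$. Away from the Walsh averages, $Y_{(k)}$ exceeds $b$ and has absolute rank greater than $l$ exactly when $k>l$ and $\mu_{l,k-l}>b$. The symmetric statement holds to the left of $b$. Therefore each $\alpha_i$ is nonincreasing, and (cf. Bauer, 1972)
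$$S(b)=\sum_{l=0}^{n-1}w_l\sum_{i=1}^{n-l}\operatorname{sgn}(\mu_{li}-b),\qquad w_l\ge0,\quad\sum_lw_l\le\rho.\tag{3.2}$$
Also $S(-\infty)=-S(\infty)\ge1/\rho$. The jumps of $S$ are at most $2\rho$, so
$$|S(e)|\le2\rho,\qquad|S(q^-)-1|\le2\rho,\qquad|S(q^+)+1|\le2\rho.\tag{3.3}$$
In particular $\hat\sigma>0$. If $k$ midpoints of one lag lie in $[b,b']$, then $k$ observations lie in an interval of length $2(b'-b)$. Thus
$$S(b)-S(b')\le2\rho N(2(b'-b)).\tag{3.4}$$
Finally, monotonicity and $|\alpha_i|\le\rho$ give
$$\sum_i\{\alpha_i(b)-\alpha_i(b')\}^2\le2\rho|S(b)-S(b')|.\tag{3.5}$$

## 4. Risk dominance results

We treat arbitrary $F$ first. Until Theorem 1 is proved, $C$ denotes constants depending only on $p,c,\varepsilon$, and all statements for large $n$ are uniform in $z$, $\theta$ and $Q$. We assume $\eta\le1/8$. Put $\tau=\rho^{1/3}L^{1/2}$. By the choice of $\gamma$,
$$L\tau\log n\to0.\tag{4.1}$$

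Let $\mathcal E$ be the set of sign vectors such that, for every $j$, $|S_j(0)|\le\sqrt{2L}$ and
$$\big|\#\{i\in I:Y_{ij}>0\}-|I|/2\big|\le\sqrt{|I|L/2}$$
for every set $I$ of indices whose $|z_{ij}|$ have consecutive ranks. Then $\mathcal E=-\mathcal E$, and by Hoeffding's inequality
$$P_z(\mathcal E^c)\le Cn^2e^{-L}.\tag{4.2}$$

The linearity theorems of Jurečková (1969) and van Eeden (1972) are not available on all of $\mathcal F$. The following lemma takes their place. It says that the shape of the rank process, linear or not, hardly depends on the signs.

**Lemma 1.** *For $s,s'\in\mathcal E$, every $j$, every real $b$ and every $t>0$,*
$$\Big||S_j(b;s)-S_j(0;s)|^{1/2}-|S_j(b;s')-S_j(0;s')|^{1/2}\Big|\le\sqrt{8\rho L},\tag{4.3}$$
$$\big|N_j(t;s)^{1/2}-N_j(t;s')^{1/2}\big|\le\sqrt{8L}.\tag{4.4}$$

*Proof.* Drop $j$. Call $K(s)$ a *count* if it equals $k_0+\#\{i\in I:Y_i>0\}$ or $k_0+\#\{i\in I:Y_i<0\}$, where $k_0\ge0$ and the consecutive set $I$ do not depend on $s$. With $\bar K=k_0+|I|/2$, we have $|K-\bar K|\le(\bar KL)^{1/2}$ on $\mathcal E$. Hence
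$$|K(s)^{1/2}-K(s')^{1/2}|\le2\sqrt L.\tag{4.5}$$
This inequality is preserved by maxima and minima.

Fix $l$. Call the $l$ observations of smallest modulus *inner* and the others *outer*. Delete the negative outer observations and list the rest as $y_1<y_2<\cdots$. The $y_{l+k}$, $k\ge1$, are then the positive outer observations.

The positive midpoints of lag $l$ are exactly the $(y_k+y_{l+k})/2$. Indeed, these are positive because $y_k$ is inner or positive. Any other pair of lag $l$ begins with a negative outer observation. If its sum were positive, all $l$ inner observations would lie strictly between its members, which is impossible.

For $b>0$, the number of midpoints of lag $l$ in $(0,b)$ is therefore
$$K_l=\max_{r\in\mathbb R}\min\big(\#\{k\ge1:y_{l+k}\le r\},\ \#\{k\ge1:y_k<2b-r\}\big).$$
The first entry is a count. So is the second, as we now check with $r'=2b-r$. If $r'\le0$, it is the number of negative inner observations of modulus greater than $|r'|$. If $r'>0$, it is the fixed number of inner observations of modulus less than $r'$, plus the number of negative inner ones of modulus at least $r'$, plus the number of positive outer ones of modulus less than $r'$. One of the last two index sets is empty.

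Thus $K_l$ satisfies (4.5). Away from the Walsh averages, $S(0)-S(b)=2\sum_lw_lK_l$, and Minkowski's inequality gives (4.3). The same inequality shows that (4.3) survives averaging of the one-sided limits. For $b<0$, reverse all signs.

The number of observations in a fixed interval is a sum of two counts. Minkowski's inequality and a maximum over intervals give (4.4). ∎

**Lemma 2.** *For large $n$, all $s,s'\in\mathcal E$ and all $\sigma>0$, each of*
$$|\Lambda_j(\sigma;s)-\Lambda_j(\sigma;s')|,\quad|B(s)-B(s')|,\quad\|\hat M(s)-M_0\|,\quad|\kappa(s)-\kappa_0|$$
*is at most $C\tau$. If $T(s)\le2$, then $|T(s)-T(s')|\le C\tau\log n$.*

*Proof.* Suppose the bracket in (2.5) is positive under $s$. Then $|S_j(b;s)|\le\rho^{-1/3}$, and so $|S_j(b;s)-S_j(0;s)|\le2\rho^{-1/3}$. The difference $S_j(b)-S_j(0)$ has the weak sign of $-b$ under both sign vectors. By (4.3), it changes by at most
$$C\{\rho^{-1/6}(\rho L)^{1/2}+\rho L\}\le C\tau$$
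on passing to $s'$. The same holds at $b'$.

Hence $V$ changes by at most $C\tau$, while $S_j(b)$ and $S_j(b')$ change by at most $C\sqrt L$. The ratio in (2.5) is 2-Lipschitz in $V\ge0$, so the bracket changes by at most $C\tau$. Interchanging $s$ and $s'$ proves the bound for $\Lambda_j$. With (4.4), it gives the bound for $B$.

By (3.3) and (3.5), $\|\hat A-A_0\|^2\le C\rho\sqrt L\le C\tau^2$. This gives the bounds for $\hat M$ and for $\kappa$, the smallest singular value of $\hat A$. Finally, $T(s)\le2$ implies $\eta\kappa(s)\ge1/(2\log n)$, and hence $\eta\kappa(s')\ge1/(4\log n)$. The bound for $T$ follows. ∎

We next standardize the loss. Put $g=\tilde\theta-\hat\theta$ and $\Delta=2e'Qg+g'Qg$, so that $n\Delta$ is the difference of the two losses. When $\chi>0$, let
$$H=\hat M^{-1/2}\hat D^{-1},\quad u=He,\quad\ell=H\theta,\quad h(y)=\frac{cy}{\max(\varepsilon,|y|^2)}.$$
Then $g=-\chi\hat d\,Q^{-1}H'h(\ell+u)$ and $\|HQ^{-1/2}\|^2=1/\hat d$. Since $\chi\le1$,
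$$e'Qg=-\chi\hat d\,u'h(\ell+u),\qquad g'Qg\le\chi\hat d\,|h(\ell+u)|^2\le C\chi\hat d.\tag{4.6}$$
Define
$$\Pi=\frac{\chi\hat d}{1+|\ell|^2},\qquad G(u,\ell)=\frac{1+|\ell|^2}2\sum_\pm\big\{|h(\ell\pm u)|^2\mp2u'h(\ell\pm u)\big\}.$$
Terms containing $\Pi$ are taken to be zero when $\chi=0$. Pairing $s$ with $-s$ gives
$$E_z[\Delta I_{\mathcal S}]\le E_z[\Pi\,G(u,\ell)I_{\mathcal S}]\quad\text{whenever }\mathcal S=-\mathcal S.\tag{4.7}$$
The function $h$ is Lipschitz, with $|h(y)|\le C/(1+|y|)$ and $\|\nabla h(y)\|\le C/(1+|y|^2)$ almost everywhere. Considering $|u|\le|\ell|/2$ and $|u|>|\ell|/2$ separately, we obtain
$$|G(u,\ell)|\le C(1+|u|)^3.\tag{4.8}$$

**Lemma 3.** *There is $\zeta=\zeta(p,c,\varepsilon)>0$ with the following property. Let $W=\sum_is_iv_i$, where the $v_i$ are fixed, $\sum_iv_iv_i'=I$ and $\max_i|v_i|\le\zeta$. Let $\ell_0$ be a fixed vector. Suppose random $u,\ell,\pi$ satisfy*
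$$|u-W|\le\zeta(1+|W|),\quad|\ell-\ell_0|\le\zeta|\ell_0|,\quad|\pi-1|\le\zeta$$
*on an event $\mathcal S$ of probability at least $1-\zeta$. Then $E[\pi G(u,\ell)I_{\mathcal S}]\le-\zeta$.*

*Proof.* Compactify the range of $\ell$ by adding a point at infinity for each unit vector $\omega$. By Taylor's formula, $G$ extends continuously, with value
$$c^2-2c\{|u|^2-2(u'\omega)^2\}$$
at that point. Let $Z\sim N_p(0,I)$. At infinite $\ell$, $EG(Z,\ell)=c^2-2c(p-2)<0$. At finite $\ell$, the identity of Stein (1981) gives
$$EG(Z,\ell)=(1+|\ell|^2)\,E\big[(|h|^2-2\operatorname{div}h)(\ell+Z)\big]<0.$$
The sign holds because the integrand equals $-c\{2(p-2)-c\}/|y|^2$ for $|y|^2>\varepsilon$, and is at most $-c(2p-c)/\varepsilon$ for $|y|^2<\varepsilon$.

If the lemma were false, there would be counterexamples with $\zeta\to0$. Along a subsequence, $\ell_0$ converges to some $\bar\ell$ in the compactification, and $\ell\to\bar\ell$ in probability. By Lindeberg's theorem, $W$ and $u$ converge in law to $Z$. The fourth moments of $|W|$ are bounded, so (4.8) gives uniform integrability. The expectations therefore tend to $EG(Z,\bar\ell)<0$, a contradiction. ∎

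**Lemma 4.** *There is $\eta_0(p,c,\varepsilon)\in(0,1/8]$ such that the following holds for $\eta\le\eta_0$ and large $n$. If $s^0\in\mathcal E$ and $T(s^0)\le3/2$, then*
$$E_z[\Delta I_{\mathcal E}]\le-\zeta\,\Pi(s^0).$$

*Proof.* Put $\beta=B(s^0)$. By Lemma 2 and (4.1), uniformly for $s\in\mathcal E$,
$$T(s)\le2,\quad\frac{\chi(s)}{\chi(s^0)}\to1,\quad\frac{\kappa(s)}{\kappa_0}\to1,\quad\frac1{\log n}\le\beta\le2\eta\kappa_0.\tag{4.9}$$
Choose $\sigma_j$ with $\Lambda_j(\sigma_j;s^0)\le\beta$. Then $\Lambda_j(\sigma_j;s)\le\beta+C\tau$ throughout $\mathcal E$.

If $|S_j(b)|,|S_j(b')|\le\sqrt{2L}$, the subtracted term in (2.5) is at most $C\tau$. For such pairs, with $\sigma=\sigma_j$, we get $|V-x|\le2\beta(1+V+x)$. Since $2\beta\le\frac12$, this implies $|V-x|\le8\beta(1+V)$. Apply this to the pairs $\{q_j^-,q_j^+\}$ and $\{0,e_j\}$, and use (3.3). On $\mathcal E$,
$$|\hat\sigma_j/\sigma_j-1|\le C\beta,\qquad|e_j/\sigma_j-S_j(0)|\le C\beta(1+|S_j(0)|).\tag{4.10}$$

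Let $D_0=\operatorname{Diag}(\sigma_j)$ and $H_0=M_0^{-1/2}D_0^{-1}$, and write $H=JH_0$. Then
$$J-I=\hat M^{-1/2}\big\{(\hat D^{-1}D_0-I)M_0^{1/2}+M_0^{1/2}-\hat M^{1/2}\big\}.$$
Recall that $\|M_0^{1/2}-\hat M^{1/2}\|\le\|M_0-\hat M\|^{1/2}$. For small $\eta$ and large $n$, it follows that on $\mathcal E$
$$\|J-I\|\le C(\beta+\tau^{1/2})/\kappa\le C\eta.$$

Now $W=M_0^{-1/2}\mathbf S$ has the form required in Lemma 3, with $\max_i|v_i|\le\sqrt p\,\rho/\kappa_0\to0$. By (4.9) and (4.10), $|u-W|\le C\eta(1+|W|)$ on $\mathcal E$. Moreover $H(s)=J(s)J(s^0)^{-1}H(s^0)$, whence
$$|\ell(s)-\ell(s^0)|\le C\eta|\ell(s^0)|,\qquad|\hat d(s)/\hat d(s^0)-1|\le C\eta.$$
Together with (4.9), this yields $|\Pi(s)/\Pi(s^0)-1|\le C\eta+o(1)$.

Choose $\eta_0$ so that $C\eta_0\le\zeta/2$ in all these bounds. The result follows from (4.2), (4.7) and Lemma 3, with $\ell_0=\ell(s^0)$ and $\pi=\Pi/\Pi(s^0)$. ∎

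Let $\mathcal X=\mathcal E^c$ if an $s^0$ as in Lemma 4 exists. Otherwise let $\mathcal X$ consist of all sign vectors; in this case $\chi\le e^{-L/2}$ on $\mathcal E$. In both cases $\mathcal X=-\mathcal X$ and, for large $n$,
$$E_z[\Delta I_{\mathcal X^c}]\le-\zeta E_z\big[\Pi\,I(s\in\mathcal E,\ T\le\tfrac32)\big]\le0,\qquad E_z[\chi I_{\mathcal X}]\le2e^{-L/2}.\tag{4.11}$$

A small weight on $\mathcal X$ is not enough by itself, since an exceptional sample might have a very large estimated scale. The term $N_j$ in (2.6) excludes this.

**Lemma 5.** *For large $n$, every sign vector $s$ with $\chi(s)>0$ satisfies*
$$\hat d(s)\le Cn^2E_z[e'Qe].$$

*Proof.* Since $B(s)\le2\eta$, there is $\sigma$ with
$$\Lambda_1(\sigma;s)+\{\rho N_1(\sigma/n;s)\}^{1/2}\le2\eta\le\tfrac14.$$
For the pair $\{q_1^-,q_1^+\}$, this gives $|V-x|\le\frac12(1+V+x)$. So $x\le1+3V\le8$, that is, $\hat\sigma_1(s)\le4\sigma$.

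Let $s'$ be any sign vector. If $s_i'z_{i1}$ lies in an interval, then $s_iz_{i1}$ lies in that interval or in its reflection. Hence $N_1(\cdot\,;s')\le2N_1(\cdot\,;s)$. With $t=\sigma/(2n)$, (3.4) gives
$$S_1(0;s')-S_1(t;s')\le4\rho N_1(\sigma/n;s)\le\tfrac14.$$
The variable $S_1(0)$ is symmetric, with variance 1 and fourth moment at most 3. By the Paley–Zygmund inequality, $P_z\{S_1(0)>\frac14\}\ge\frac18$. On this event $S_1(t)>0$, so $e_1\ge t$. Consequently $\hat\sigma_1^2(s)\le512\,n^2E_ze_1^2$.

It remains to note that
$$\hat d=\min_{y\ne0}\frac{y'\hat\Sigma y}{y'Q^{-1}y}\le\frac{\hat\sigma_1^2}{(Q^{-1})_{11}},\qquad e'Qe\ge\frac{e_1^2}{(Q^{-1})_{11}}.\qquad∎$$

**Proof of Theorem 1.** By (4.6), (4.11) and Lemma 5,
$$E_z[g'Qg\,I_{\mathcal X}]\le Cn^2e^{-L/2}E_z[e'Qe].$$
The Cauchy–Schwarz inequality and the first part of (4.11) now give, for large $n$,
$$E_z\Delta\le E_z[\Delta I_{\mathcal X}]\le Cne^{-L/4}E_z[e'Qe]\le e^{-n^\gamma}E_z[e'Qe].\tag{4.12}$$
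Add $E_z[e'Qe]$ to both sides and integrate over $z$. The integrands are nonnegative, so no moment condition is required. ∎

We turn to a fixed regular $F$. Constants may now depend on $F$, $Q$ and the scores, but not on $n$ or $\theta$. Put
$$\sigma_j=(\nu_{jj}/n)^{1/2}/\xi_j,\qquad m=\lceil\log^2n\rceil.$$

**Lemma 6.** *There are numbers $\epsilon_n\to0$ and events $\mathcal U_n$, with $P(\mathcal U_n^c)=O(n^{-k})$ for every $k$, on which the following hold for all $j$ and large $n$: $|S_j(0)|\le\log n$, $N_j(\sigma_j/n)\le m$, and*
$$\Big|S_j(b)-S_j(b')-\frac{b'-b}{\sigma_j}\Big|\le\epsilon_n\Big(1+\frac{b'-b}{\sigma_j}\Big),\qquad-n^{-1/4}\le b<b'\le n^{-1/4}.\tag{4.13}$$

*Proof.* Drop $j$, writing $F$ for the marginal. Put $U_{(i)}=F(Y_{(i)})$ and $U_{(0)}=0$. Let $\mathcal U_n$ require, in each coordinate, that $|S(0)|\le\log n$ and
$$|U_{(i+k)}-U_{(i)}-k/n|\le(\log n)^{-1/4}k/n\quad\text{for all }i\ge0,\ k\ge m,\ i+k\le n.$$
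By the Hoeffding and Chernoff bounds, $P(\mathcal U_n^c)\le Cn^2\exp\{-(\log n)^{3/2}/C\}$. We work on $\mathcal U_n$, where all the $o(1)$ terms below have nonrandom uniform bounds.

Any $m+1$ observations span at least $m/(2n\sup f)>\sigma/n$. This proves the assertion about $N$.

By regularity condition 2, $\bar f=f\circ F^{-1}$ extends to a continuous function on $[0,1]$, symmetric about $\frac12$ and vanishing at the ends, and $f=\bar f\circ F$. Put $\bar f_l=\bar f((n-l)/2n)$. We have
$$F(Y_{(i)})-F(-Y_{(i+l)})=U_{(i)}+U_{(i+l)}-1=(2i+l-n)/n+o(1).$$
As $f$ is bounded, there are integers $k_n\ge m$, with $k_n=o(n)$, such that $\mu_{li}<-n^{-1/4}$ for $i\le(n-l)/2-k_n$ and $\mu_{li}>n^{-1/4}$ for $i\ge(n-l)/2+k_n$.

If $i$ and $i+k$ are within $3k_n$ of $(n-l)/2$, then $f=\bar f_l+o(1)$ on both $[Y_{(i)},Y_{(i+k)}]$ and $[Y_{(i+l)},Y_{(i+l+k)}]$. Integrating $f$ over these intervals gives, for $k\ge m$,
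$$(1+o(1))\,k/n=(\bar f_l+o(1))(\mu_{l,i+k}-\mu_{li}).\tag{4.14}$$
Let $n_l$ count the midpoints of lag $l$ in $[b,b']$, with weight $\frac12$ at the endpoints. We claim that
$$|n_l-n(b'-b)\bar f_l|\le o(1)\,n(b'-b)+Cm,\tag{4.15}$$
$$n_l\le Cn(b'-b)\{(n-l)/n\}^{\delta'}+Cm.\tag{4.16}$$

For the upper bounds, we may suppose that there are more than $m$ midpoints in $[b,b']$. Let $i$ and $i+k$ index the first and last of them. Then (4.14) gives the upper bound in (4.15). Also $U_{(i+k)}\le2(n-l)/n$, so $f\le C\{(n-l)/n\}^{\delta'}$ on $[Y_{(i)},Y_{(i+k)}]$. That interval has length at most $2(b'-b)$ and probability at least $k/2n$, which gives (4.16).

The lower bound in (4.15) is trivial if $n-l\le8k_n$, for then $\bar f_l=o(1)$. Otherwise apply (4.14) to the last midpoint below $b$ and the first above $b'$, increasing $k$ to $m$ if necessary. This proves the claim.

Put $\bar w_l=\|a_n\|w_l$. By (2.2) and a dyadic decomposition in $n-l$, for $0<t<1$,
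$$\sum_{l\le(1-t)n}\bar w_l\le Ct^{-\delta},\qquad\sum_{l>(1-t)n}\bar w_l\{(n-l)/n\}^{\delta'}\le Ct^{\delta'-\delta}.$$
The measure with masses $\bar w_l$ at $l/n$ has distribution function $a_n(\lfloor nu\rfloor+1)$. So (2.2) and the last tail bound give $\sum_l\bar w_l\bar f_l\to\xi/2$.

Use (4.15) for $l\le(1-t)n$ and (4.16) for the remaining $l$. Letting $n\to\infty$ and then $t\downarrow0$, we obtain from (3.2)
$$S(b)-S(b')=2\sum_lw_ln_l=\frac{n(b'-b)}{\|a_n\|}(\xi+o(1))+O(\rho m).$$
Since $\|a_{nj}\|^2/n\to\nu_{jj}$ and $\rho m\to0$, this is (4.13). ∎

**Proof of Theorem 2.** On $\mathcal U_n$, (4.13) and monotonicity show that $|S_j(b)|>n^{1/6}\ge\rho^{-1/3}$ for $|b|\ge n^{-1/4}$. Such points do not contribute to (2.5). Hence, on $\mathcal U_n$,
$$B=o(1),\quad\hat\sigma_j/\sigma_j=1+o(1),\quad e_j/\sigma_j=S_j(0)+o(1)(1+|S_j(0)|).\tag{4.17}$$

For scores converging in $L^2$ as in (2.2), the classical approximation of Hájek and Šidák (1967, Section V.1) gives
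$$E\big\{a_{nj}(R^+_{1j})-\phi_j^+(2F_j(|Y_{1j}|)-1)\big\}^2\to0,$$
where $R_{1j}^+$ is the rank of $|Y_{1j}|$. By the law of large numbers, $M_0$ therefore converges in probability to the correlation matrix of $\nu$. By Lemma 2, so does $\hat M$. The conditional Lindeberg theorem for $\mathbf S$, together with (4.17), now yields
$$T\xrightarrow{P}0,\qquad n\hat\Sigma\xrightarrow{P}\Gamma,\qquad\sqrt n\,e\xrightarrow{\mathcal D}N_p(0,\Gamma).\tag{4.18}$$

We also need a crude moment bound: for each $k>0$ and all large $n$,
$$E\{|e_j|^k+\hat\sigma_j^k+\hat\sigma_j^{-k}\}\le n^{C_k}.\tag{4.19}$$
Fix an integer $r>\max(k,k/a)$, and let $Y^*$ be the $r$th largest of the $|Y_{ij}|$, $1\le i\le n$. For $b>Y^*$ we have $S_j(b)\le-1/\rho+2r\rho<-1$, and symmetrically $S_j(b)>1$ for $b<-Y^*$. Thus $|e_j|,\hat\sigma_j\le Y^*$, while $P(Y^*>t)\le(Cnt^{-a})^r$. This bounds the positive moments.

By (3.3) and (3.4), $N_j(4\hat\sigma_j)\ge1/(2\rho)\ge r+1$. As $f_j$ is bounded, $P(\hat\sigma_j\le t)\le n^{r+1}(Ct)^r$. This completes the proof of (4.19).

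*(a)* Both risks are finite for large $n$, by (4.6) and (4.19). By (4.2) and (4.18), there is an event of probability at least $\frac12$, not depending on $\theta$, on which $s\in\mathcal E$, $T\le1$, $\hat d\ge1/(Cn)$ and $|\ell|^2\le Cn|\theta|^2$. So (4.11) gives
$$E[\Delta I_{\mathcal X^c}]\le-\frac1{Cn^2(1+|\theta|^2)}.$$
Whenever $\chi>0$ we have $\kappa\ge1/(2\log n)$, and therefore $|u|\le2(\log n)|e|/\min_j\hat\sigma_j$. Also
$$\hat d\le C\hat\sigma_1^2,\qquad1+|\theta|^2\le(1+p\max_j\hat\sigma_j^2)(1+|\ell|^2).$$
Insert these bounds in (4.7) and (4.8). By the Cauchy–Schwarz inequality, (4.11) and (4.19),
$$E[\Delta I_{\mathcal X}]\le\frac{n^Ce^{-L/4}}{1+|\theta|^2}.$$
The sum of the two contributions is negative for all $\theta$ once $n$ is large.

*(b)* Use (4.17) on $\mathcal U_n$, and (4.19) with the Cauchy–Schwarz inequality on its complement. This shows that $n|e|^2$ and $n\hat\sigma_1^2$ have bounded second moments. By (4.6), the losses of both estimators are uniformly integrable. Their limiting risks follow from (4.18) and the continuous mapping theorem.

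Finally, the algebra of (4.6) applies in the normal limit. With $\ell=\Gamma^{-1/2}\lambda$, it gives
$$r_\varepsilon(\lambda)-\operatorname{Tr}(Q\Gamma)\le ch_p(Q\Gamma)\,\frac{EG(Z,\ell)}{1+|\ell|^2},$$
which is negative by the proof of Lemma 3. ∎

## 5. Some concluding comments

The estimator $\hat\theta^S$ satisfies no bound like (3.1). In place of $\hat\theta'\hat\Sigma^{-1}\hat\theta$ it uses a rank test statistic. That statistic is the squared length of a projection of the $n$-vector of ones, and so never exceeds $n$. Whenever the translation-invariant covariance estimate in $\hat\theta^S$ is positive definite, it follows that $|\hat\theta^S-\hat\theta|\ge k(Y)|\hat\theta|$, with $k(Y)>0$ free of $\theta$. By Fatou's lemma, the risk of $\hat\theta^S$ tends to infinity with $|\theta|$ for fixed $n$, whereas that of $\hat\theta$ is constant.

Passing to the Wald statistic is not enough either. Consider (2.8) with $\chi=1$ whenever $\hat\Sigma$ is nonsingular. Take sign scores, $Q=I$, odd $n$ and $t>1$. Let the coordinates be independent and symmetric, each with mass $t/\sqrt n$ on $[-1/n,1/n]$ and the remaining mass on $\{1\le|y|\le1+1/n\}$. With triangular densities on these three intervals, each such law is regular. By the central limit theorem, $\hat M\to I$ and, jointly in law,
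$$e_j\to\operatorname{sgn}(Z_j)I(|Z_j|>t),\qquad\hat\sigma_j\to\tfrac12I(t-1<|Z_j|<t+1),$$
with independent standard normal $Z_j$.

In the limit, $g$ vanishes unless $t-1<|Z_j|<t+1$ for all $j$, and on that event $g=-\frac12h(2\theta+2e)$. The conditional probability that $e=0$, given that event, tends to 1 as $t\to\infty$. The variables $e$ and $g$ are bounded. Hence, for fixed $\theta\ne0$ and a large fixed $t$, $E\Delta$ has a positive limit, and the risk ratio converges to a number greater than 1. Without the weight $\chi$, therefore, the worst-case relative excess risk does not even tend to zero.

Inequality (4.12) holds conditionally on $z$. Theorem 1 thus remains true, with the same $n_0$, when the $Y_i$ are independent with different laws in $\mathcal F$.

Some limitations should be noted. No gain is claimed at irregular $F$. The constant $\eta_0$ comes from a compactness argument, and the $n_0$ supplied by the proof will be very large, so the results do not recommend particular tuning constants for moderate samples. The range of $\gamma$ is not claimed to be best possible. Whether some estimator with the properties in Theorem 2 satisfies (3.1) with the factor 1 is not settled here.
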